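\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barS}{\overline{\mathcal{S}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\arabic*)}}

\begin{document}

\title{Exponentially many cash reserves in goal-based portfolio selection with a fixed fee}
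\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the goal-based portfolio problem of Bayraktar, Han and Zhang with $K$ goals, one stock and a constant fee per trade. Its value function is known to be continuous. We show that it is Lipschitz in the portfolio position, and that it need not be differentiable even inside the continuation region. Between deadlines, a convex kink in the direction of trading can occur only where cash equals a subset sum of the discounted goal amounts. Hence at most $2^K-1$ cash levels carry such kinks at any given time. For zero interest and any positive drift, volatility and fee, we construct goals with at least $2^{K-2}-1$ such levels. Each of these levels is the exact optimal cash reserve over an interval of wealth. The construction uses very closely spaced deadlines and two large final goals. It also shows that locating the optimal trade is NP-hard under Turing reductions when the data are written in binary.
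\end{abstract}

\section{Introduction}

In goal-based portfolio selection, a client describes her preferences by a list of future expenses, each with a date, an amount and a priority. \citet{das2022} treat the resulting competition among goals by discrete dynamic programming, and \citet{capponi2024} formulate it in continuous time. Later work adds mental accounts \citep{bh2025} and goals with random deadlines \citep{campbell2026}. With a single portfolio and free trading, the division of wealth between cash and stock is not a state variable, because cash can be raised whenever a goal falls due.

A fee per trade makes this division matter. The problem becomes one of impulse control, which has been analyzed for classical utility functions by \citet{altarovici2015}, \citet{belak2019} and \citet{belak2022}. For nondegenerate diffusions, and under suitable assumptions on the costs, value functions of impulse control problems are continuously differentiable in space \citep{guo2009,chen2013}. Those theorems do not apply to portfolios, since a bank account carries no noise. Recent work on goal-type objectives under proportional costs obtains viscosity solutions \citep{qian2023} or, when trading times are random, solutions that are classical in time and price and continuous in the holdings \citep{gang2026}.

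\citet{bhz2025} combine several goals with strictly positive trading costs. They prove that the value function is continuous and characterize it by a system of quasi-variational inequalities. They also construct an optimal strategy. Their computations for two goals display a ``vertical bar'' of post-trade positions: over a range of wealth, the investor keeps about the amount of the first goal in cash and invests the rest. Two questions follow. How far can continuity be improved? And how many bars can $K$ goals produce? One might expect the investor to set cash aside for the next few goals, or for the most important ones among them, which would give polynomially many bars.

We address these questions for a constant fee, the case used in their computations. The results are as follows.
\begin{enumerate}
\item For all market parameters and goals, the value function is Lipschitz in the position. Between deadlines, it can have a convex kink in the direction of trading only where cash equals the discounted cost of a subset of the remaining goals. Consequently, an optimal trade at such a time leaves no stock, or satisfies a first-order condition, or sets aside exactly the cost of such a subset (Theorem \ref{thm:upper}).

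\item Let the interest rate be zero, and fix any positive drift, volatility and fee. Given any $n$ goal amounts, we choose deadlines and weights and append two large goals. Every positive subset sum of the $n$ amounts then carries a segment of kinks inside the continuation region, and every subset sum is the unique optimal cash reserve on an interval of wealth (Theorem \ref{thm:lower}). Thus $K\ge3$ goals can produce $2^{K-2}$ bars, and the largest possible number of kink levels is of exact order $2^K$.

\item In each such market with rational parameters, computing the optimal reserve to within $1/4$ is NP-hard under Turing reductions, for data written in binary (Corollary \ref{cor:hard}).
\end{enumerate}

The exponential growth is caused by randomness. Whether a goal is paid depends on the stock price at its deadline, so every subset of the goals may turn out to be the one that is paid. Cash is not smoothed by diffusion, and each subset leaves its own kink.

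The closest antecedent that we know for this mechanism lies in energy finance. \citet{bardou2010} show that a swing option with equal local volumes has a concave value that is piecewise affine in the global volume constraints, with integer breakpoints. \citet{secomandi2010} studies a related structure for storage. Our limiting recursion in Section \ref{sec:limit} is of this type, with unequal volumes. We show that all of its potential breakpoints are present, and that they survive exactly in a portfolio problem that is not concave and allows trading at any time. Hardness results are known for production planning with set-up costs \citep{florian1980} and for stochastic inventory control \citep{halman2009}. In those problems, the costs or the distributions belong to the input. Here the market and the fee are fixed.

The examples are worst cases. Our proof needs the spacing of the deadlines to be exponentially small in a power of $n$, and the last two goals to be correspondingly large. The hardness result concerns the location of the optimal trade, and says nothing against computing a nearly optimal value. A single line of kinks needs no extreme parameters: we exhibit one in the two-goal benchmark of \citet{bhz2025}.

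Section \ref{sec:form} recalls the model and Section \ref{sec:main} states the results. Section \ref{sec:location} proves Theorem \ref{thm:upper}. Sections \ref{sec:limit} and \ref{sec:construction} prove Theorem \ref{thm:lower}. Section \ref{sec:hard} gives the reduction and Section \ref{sec:bench} treats the benchmark. The lemmas are proved in the Appendix.

\section{Formulation}\label{sec:form}

We use the model of \citet{bhz2025} with a constant fee $c>0$. Goal $k\in\{1,\ldots,K\}$ has amount $G_k>0$, weight $w_k>0$ and deadline $T_k$, where $0=T_0<T_1<\cdots<T_K=T$. Multiplying all weights by one constant changes no strategy, so we do not normalize $w_1$. Cash earns interest at rate $r$. The stock price satisfies
\[
dS(s)=S(s)[\mu\,ds+\sigma\,dW(s)],\qquad \sigma>0,
\]
and the filtration is the augmented filtration of the Brownian motion $W$.

A position $x=(x_0,x_1)\in\barS:=[0,\infty)^2$ lists the dollars held in cash and in stock. We write $|\cdot|$ for the $\ell^1$ norm, so that $|x|$ is total wealth. A trade takes place at a stopping time and replaces the current position $x$ by any $\xi\in\barS$ with $|\xi|=|x|-c$. At $T_k$ with $k<K$, the investor pays an amount $\theta_k\in[0,G_k]$ out of her cash. The last goal receives $\theta_K=L(X(T))$, where $X(T)$ is the position before liquidation and
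\[
L(x):=x_0+(x_1-c)^+.
\]
A strategy is admissible if it is adapted and its position $X=(X_0,X_1)$ stays in $\barS$. Such a strategy trades finitely often almost surely.

Two conventions are used without loss of generality. We impose $\theta_k\le G_k$ for $k<K$, since any excess can stay in the bank. We also execute trades at a deadline before the payment, since a trade that is feasible after the payment is feasible before it.

For $t\in[T_{k-1},T_k]$, the value function $V_k(t,x)$ is the infimum of $\E[\sum_{i=k}^K w_i(G_i-\theta_i)^+]$ over admissible strategies from $(t,x)$, with goals $k,\ldots,K$ outstanding. We work with the equivalent quantity
\begin{equation}
U_k(t,x):=\sum_{i=k}^K w_iG_i-V_k(t,x)=\sup\E\Big[\sum_{i=k}^K w_i(\theta_i\wedge G_i)\Big].
\end{equation}
The sum inside the last expectation is the \emph{payoff}. The intervention operator is
\[
\cM[U_k](t,x):=\max\{U_k(t,\xi):\xi\in\barS,\ |\xi|=|x|-c\},
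\]
with value $-\infty$ if $|x|<c$. A maximizer $\xi$ is called a \emph{target} at $(t,x)$, and its cash component $\xi_0$ is called a \emph{reserve}. The intervention region is $\cI_k:=\{U_k=\cM[U_k]\}$. Its complement in $[T_{k-1},T_k]\times\barS$ is the continuation region $\cC_k$. Finally, set $F_K(x):=w_K(L(x)\wedge G_K)$ and
\begin{equation}\label{eq:F}
F_k(x):=\max_{0\le\theta\le x_0\wedge G_k}\big\{w_k\theta+U_{k+1}(T_k,x_0-\theta,x_1)\big\},\qquad k<K.
\end{equation}

We take the following facts from \citet[Theorem 3.4, Lemma 7.2 and Theorem 7.3]{bhz2025}. The martingale assertion is established in Steps 3 and 4 of the proof of their Theorem 7.3.

\begin{proposition}[Bayraktar, Han and Zhang]\label{prop:known}
For each $k=1,\ldots,K$, the following hold.
\begin{enumerate}
\item $U_k$ is bounded and continuous, $U_k\ge\cM[U_k]$, and $\cI_k$ is closed. An optimal strategy exists from every $(t,x)$.
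\item Let $X$ be the uncontrolled position started at $(t,x)$. Then $U_k(s,X(s))$, $s\in[t,T_k]$, is a supermartingale. Stopped when $(s,X(s))$ first enters $\cI_k$, it is a martingale.
\item $U_k(T_k,x)=\max\{F_k(x),\cM[U_k](T_k,x)\}$ for all $x\in\barS$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{sec:main}

The positions available after a trade form a segment with direction $v:=(1,-1)$. For a function $f$ of the position, put
\[
\cD_\delta[f](x):=\frac{2f(x)-f(x+\delta v)-f(x-\delta v)}{\delta}.
\]

\begin{definition}[Kinks]
A point $x\in(0,\infty)^2$ is a \emph{kink} of $U_k(t,\cdot)$ if
\[
\limsup_{\delta\downarrow0}\cD_\delta[U_k(t,\cdot)](x)>0.
\]
Its cash component $x_0$ is then called a \emph{kink level}.
\end{definition}

Thus kinks are concave corners of $U_k$, or convex corners of $V_k$, in the direction of trading. These are the corners at which a target can be held in place. We do not count corners of the opposite sign. Define the set of discounted subset sums
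\[
\Sigma_k(t):=\Big\{\sum_{i\in I}G_ie^{-r(T_i-t)}:I\subseteq\{k,\ldots,K\}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $r,\mu\in\R$ and $\sigma,c>0$, and consider any goals. Put $\lambda:=\max\{r,\mu,0\}$.
\begin{enumerate}
\item For $t\in[T_{k-1},T_k]$, the function $U_k(t,\cdot)$ is nondecreasing in each coordinate and is Lipschitz with constant $e^{\lambda(T-t)}\max_{i\ge k}w_i$.
\item For $t\in[T_{k-1},T_k)$, every kink level of $U_k(t,\cdot)$ belongs to $\Sigma_k(t)$.
\item Let $\xi$ be a target at a time $t\in[T_{k-1},T_k)$. If $\xi_1>0$ and $\xi_0\notin\Sigma_k(t)$, then $\delta\mapsto U_k(t,\xi+\delta v)$ is differentiable at $0$ with derivative zero.
\end{enumerate}
\end{theorem}

We now describe the examples. Let $r=0$ and $\mu,\sigma,c>0$. Let $n\ge1$ and $G_1,\ldots,G_n>0$ be arbitrary. Denote their distinct subset sums by
\[
0=a_0<a_1<\cdots<a_M=\bar G:=G_1+\cdots+G_n.
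\]
For $h>0$, put $A:=2n+2$, $\eps:=\mu h$ and $B:=4c/\eps$. Consider $K=n+2$ goals with
\begin{equation}\label{eq:instance}
\begin{gathered}
T_k=kh\quad(k\le n+2),\qquad G_{n+1}=B,\qquad G_{n+2}=2B,\\
w_k=1+\eps(A-k)\quad(k\le n),\qquad w_{n+1}=1+\eps A,\qquad w_{n+2}=1.
\end{gathered}
\end{equation}
The first $n$ goals can be read as optional expenses, goal $n+1$ as retirement, and the last goal as a bequest. We measure wealth on the scale of its fluctuations:
\[
y(x):=\frac{|x|-B}{B\sigma\sqrt h},\qquad x^y:=\big(c+B+B\sigma\sqrt h\,y,\ 0\big).
\]
So $x^y$ is the all-cash position whose scaled wealth after one trade is $y$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
\[
\beta:=\varphi(2A),\qquad \kappa:=\frac{\beta^n}{2A}.
\]

\begin{theorem}\label{thm:lower}
Let $r=0$ and $\mu,\sigma,c>0$. There are an absolute constant $p$ and a constant $C_*=C_*(\mu,\sigma,c)$ with the following property. For any $G_1,\ldots,G_n>0$, there exist thresholds
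\[
-A=y_0<y_1<\cdots<y_{M+1}=A,\qquad y_{i+1}-y_i\ge\kappa,
\]
depending only on $G_1,\ldots,G_n$, such that whenever
\begin{equation}\label{eq:hsmall}
0<\alpha<\frac\kappa2\qquad\text{and}\qquad 0<h\le\Big(\frac{\alpha}{C_*(n+\bar G)}\Big)^p,
\end{equation}
the goals \eqref{eq:instance} satisfy the following.
\begin{enumerate}
\item If $x_0\in\{a_1,\ldots,a_M\}$ and $|y(x)|\le A$, then $x$ is a kink of $U_1(0,\cdot)$ and $(0,x)\in\cC_1$.
\item If $|y|\le A$, then $(0,x^y)\in\cI_1$, so it is optimal to trade at once.
\item Let $|y|\le A$ and let $z$ be a reserve at $(0,x^y)$. Then $z\le\bar G$ and, for $i=1,\ldots,M$,
\[
y\ge y_i+\alpha\ \Longrightarrow\ z\ge a_i,\qquad\quad y\le y_i-\alpha\ \Longrightarrow\ z\le a_{i-1}.
\]
In particular, for $i=0,\ldots,M$ and $y\in[y_i+\alpha,y_{i+1}-\alpha]$, the reserve is unique and equals $a_i$.
\end{enumerate}
\end{theorem}

The optimal reserve is therefore a staircase in wealth with a step at every subset sum. The transitions between steps occupy an arbitrarily small fraction of the range of $y$. Each step is a vertical bar of targets in the $(x_0,x_1)$-plane. The choice $G_k=2^{k-1}$ gives $M=2^n-1$, and hence the following.

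\begin{corollary}\label{cor:count}
Let $r=0$, $\mu,\sigma,c>0$ and $K\ge3$. Over all choices of $K$ goals, the largest number of kink levels of $U_1(0,\cdot)$ lies between $2^{K-2}-1$ and $2^K-1$.
\end{corollary}

\begin{corollary}\label{cor:hard}
Fix $r=0$ and rational $\mu,\sigma,c>0$. The following task is NP-hard under polynomial-time Turing reductions: given rational goals and a rational position $x$ with $(0,x)\in\cI_1$, written in binary, return a number within $1/4$ of a reserve at $(0,x)$.
\end{corollary}

The proof of Theorem \ref{thm:lower} has three parts.
\begin{enumerate}
\item We define a recursion for the limiting marginal value of cash, and show that its solution jumps at every positive subset sum.
\item We show that optimal strategies from the relevant positions trade exactly once, close to $T_{n+1}$, with high probability.
\item We deduce that the \emph{derivatives} of $U_1$ are uniformly close to their limits. This is what locates the reserve exactly.
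\end{enumerate}

\section{Location of the kinks}\label{sec:location}

We first compare investors with different endowments. Consider an admissible strategy from $(t,x)$, with positions $X$ and payments $\theta_k,\ldots,\theta_K$. Let $x'\in\barS$ satisfy $x'\le x$ componentwise. The \emph{shadow} of the strategy is a process $X'$ that starts at $x'$ and is uncontrolled except for the following moves.
\begin{itemize}
\item When $X$ is traded to $\xi$, the position $X'$ is replaced by $\xi\,(|X'|-c)^+/|\xi|$, or by $0$ if $\xi=0$.
\item At $T_i$ with $i<K$, the shadow pays $\theta'_i:=\theta_i\wedge X'_0$. At $T$ it pays $\theta'_K:=L(X'(T))$.
\end{itemize}
Its \emph{deficit} is $D(s):=|X(s)-X'(s)|+\sum_{k\le i<K,\,T_i\le s}(\theta_i-\theta_i')$.

\begin{lemma}\label{lem:shadow}
We have $X'\le X$ and $\theta'_i\le\theta_i$. Some admissible strategy from $(t,x')$ pays at least $\theta'_i$ to each goal $i$. Moreover, $\sum_{i=k}^K(\theta_i-\theta'_i)\le D(T)$, and
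\begin{equation}\label{eq:deficit}
D(s)\le|x-x'|+\int_t^s r(X_0-X_0')\,du+\int_t^s(X_1-X_1')\frac{dS}{S}.
\end{equation}
\end{lemma}

The next two lemmas carry the absence of kinks backward in time, first across a deadline and then between deadlines.

\begin{lemma}\label{lem:deadline}
Suppose that $k=K$, or that all kink levels of $U_{k+1}(T_k,\cdot)$ lie in $\Sigma_{k+1}(T_k)$. Let $a>0$ with $a\notin\Sigma_k(T_k)$. Then, as $\delta\downarrow0$,
\begin{equation}\label{eq:inmeasure}
\big(\cD_\delta[F_k](a,\cdot)\big)^+\to0\quad\text{in measure on compact subsets of }(0,\infty).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:propagate}
Let $t\in[T_{k-1},T_k)$ and $x\in(0,\infty)^2$. If \eqref{eq:inmeasure} holds for $a=x_0e^{r(T_k-t)}$, then $x$ is not a kink of $U_k(t,\cdot)$.
\end{lemma}

The proof of Lemma \ref{lem:propagate} transfers a perturbation of the state to the probability measure, a device familiar from the computation of sensitivities \citep{fournie1999}. We choose the change of measure to keep total wealth almost unchanged along the whole path. As a result, no regularity of the free boundary is needed.

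\begin{proof}[Proof of Theorem \ref{thm:upper}]
(1) Let $x'\le x$. An investor at $x$ can copy the traded amounts and the intermediate payments of an investor at $x'$. Hence $U_k(t,x')\le U_k(t,x)$. Conversely, localization and Gronwall's inequality in \eqref{eq:deficit} give $\E[D(T)]\le e^{\lambda(T-t)}|x-x'|$. By Lemma \ref{lem:shadow},
\[
U_k(t,x)-U_k(t,x')\le e^{\lambda(T-t)}\max_{i\ge k}w_i\,|x-x'|.
\]
Two arbitrary positions are compared through their componentwise minimum.

(2) Note that $x_0\in\Sigma_k(t)$ if and only if $x_0e^{r(T_k-t)}\in\Sigma_k(T_k)$. The claim follows from Lemmas \ref{lem:deadline} and \ref{lem:propagate} by backward induction on $k$.

(3) Since $0\in\Sigma_k(t)$, we have $\xi\in(0,\infty)^2$. The two differences $U_k(t,\xi)-U_k(t,\xi\pm\delta v)$ are nonnegative because $\xi$ is a target. Their sum is $o(\delta)$ by (2), so each of them is $o(\delta)$.
\end{proof}

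\section{The limiting marginal value of cash}\label{sec:limit}

Let $\cN$ be a standard normal variable. Put $\omega_k:=A-k$ for $k=1,\ldots,n+1$, and
\[
m_k(y):=A\,\Phi\Big(\frac{-y}{\sqrt{n+1-k}}\Big),\qquad k=0,\ldots,n.
\]
Then $m_{k-1}(y)=\E[m_k(y+\cN)]$. For $z\ge0$, set $q_n(z,y):=m_n(y)$ and define, for $k=n,\ldots,1$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
p_k(z,y)&:=\min\big\{q_k(z-G_k,y),\ \max\{\omega_k,q_k(z,y)\}\big\},\\
q_{k-1}(z,y)&:=\E[p_k(z,y+\cN)].
\end{aligned}
\end{equation}
Here $q_k(z,y):=+\infty$ for $z<0$. We will show that, with cash $z$ and scaled wealth $y$, an extra dollar of cash is worth about $1+\eps q_k(z,y)$ just after $T_k$. An extra dollar of stock at time zero is worth about $1+\eps(n+1+m_0(y))$. The scaled gain from moving a dollar into cash is therefore
\begin{equation}
\psi(z,y):=q_0(z,y)-m_0(y)-(n+1).
\end{equation}

\begin{lemma}\label{lem:limit}
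For $z\ge0$, the functions $p_k$ and $q_k$ take values in $[0,A]$, are nonincreasing in $z$, and are $A$-Lipschitz in $y$. Moreover:
\begin{enumerate}
\item For $i=1,\ldots,M$, the function $\psi(\cdot,y)$ equals a constant $\psi_i(y)$ on $[a_{i-1},a_i)$. On $[a_M,\infty)$ it equals $\psi_{M+1}(y):=-(n+1)$.
\item For $i=1,\ldots,M$ and $|y|\le A$, we have $\psi_i(y)-\psi_{i+1}(y)\ge A\kappa$ and $\beta\le\psi_i'(y)\le A$.
\item For $i=1,\ldots,M$, the function $\psi_i$ has a unique zero $y_i$ in $[-A,A]$. With $y_0:=-A$ and $y_{M+1}:=A$, all gaps $y_{i+1}-y_i$ are at least $\kappa$.
\end{enumerate}
\end{lemma}

The jumps in (2) arise as follows. When $y$ is low, goal $k$ is skipped and $p_k(\cdot,y)$ has the jumps of $q_k(\cdot,y)$. When $y$ is high, goal $k$ is paid first and those jumps are shifted by $G_k$. The expectation in \eqref{eq:recursion} retains both sets.

\section{Construction of the staircase}\label{sec:construction}

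In this section and in Appendix \ref{app:construction}, the goals are given by \eqref{eq:instance}. The letter $C$ denotes a bound of the form $C_0(n+\bar G)^{p_0}$, where $C_0$ depends only on $(\mu,\sigma,c)$ and $p_0$ is absolute. It may change from line to line, and $O(u)$ denotes a quantity bounded in absolute value by $Cu$. All statements assume that $h\le1/C$ for a sufficiently large bound of this form.

Put $\eta:=h^{1/4}$ and introduce the nested rectangles
\[
Q_k:=\{x:0\le x_0\le\eta B,\ |x_1-B|\le(k+2)\eta B\},\qquad k=0,\ldots,n.
\]

\subsection{The pattern of trading}

Holding the stock until $T_{n+1}$ and then selling it yields approximately
\[
\ell(t,x):=|x|+4c\,\frac{T_{n+1}-t}{h}+4cA-c.
\]
Consider any admissible strategy from $(t,x)$ with $t\le T_n$. Let $N$ be its number of trades. Let $\tau$ be the time of its first trade, with $\tau:=T$ if there is none. Define
\begin{align}
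\Gamma&:=\sup_{t\le s\le T}\Big|\int_t^sX_1\frac{dS}{S}\Big|,\nonumber\\
\cR&:=cN+(X_1(T)\wedge c)+\mu\int_t^{T_{n+1}}\big(|x|+\Gamma-X_1(s)\big)ds+(A-1)\eps(B-\theta_{n+1}),\label{eq:regret}\\
\Omega_0&:=\{\Gamma\le B/2\}\cap\{S(s')\le2S(s)\text{ for all }s,s'\in[t,T]\}.\nonumber
\end{align}
The four terms of $\cR$ are nonnegative. They measure trading fees, the cost of final liquidation, forgone returns, and the shortfall on goal $n+1$.

\begin{lemma}\label{lem:regret}
Let $t\in[T_{k-1},T_k]$ with $t\le T_n$. Suppose that $\big||x|-B\big|\le\vartheta B$, where $\sqrt h\le\vartheta\le1/4$.
\begin{enumerate}
\item For every admissible strategy, $\cR\ge c$ and $\p(\Omega_0^c)\le Ch^4$. Its expected payoff is at most $\ell(t,x)-\E[\cR-c]+C\vartheta$.
\item Let $0<\gamma\le1/2$. On $\Omega_0\cap\{\cR\le c+c\gamma\}$, we have
\[
N=1,\qquad T_{n+1}-\gamma h\le\tau\le T_{n+1},\qquad x_0\le\gamma B/2,\qquad\theta_{n+1}\ge B/2,
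\]
and $X_1\le c$ at all times after the trade.
\item If $x_0+|x_1-B|\le\vartheta B$, then $U_k(t,x)\ge\ell(t,x)-C\vartheta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:window}
The following statements hold.
\begin{enumerate}
\item If $t\in[T_{k-1},T_k]$, $t\le T_n$ and $x\in Q_n$, then $|U_k(t,x)-\ell(t,x)|\le C\eta$ and $(t,x)\in\cC_k$.
\item If $t\le T_1$ and $|y|\le A$, then every target for $U_1$ at $(t,x^y)$ lies in $Q_0$.
\item If $\xi\in Q_0$, then $t\mapsto U_1(t,\xi)$ is strictly decreasing on $[0,h/2]$.
\end{enumerate}
\end{lemma}

\subsection{Marginal values}

Let $e_0:=(1,0)$ and $e_1:=(0,1)$. The next lemma gives the marginal value of cash just after $T_n$ and the marginal value of stock at time zero.

\begin{lemma}\label{lem:marginal}
Let $(k,j)=(n,0)$ or $(k,j)=(0,1)$. If $0<\delta\le1$ and both $x$ and $x+\delta e_j$ lie in $Q_k$, then
\[
\frac{U_{k+1}(T_k,x+\delta e_j)-U_{k+1}(T_k,x)}{\delta}=1+\eps\big[j(n+1)+m_k(y(x))+O(h^{1/32})\big].
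\]
\end{lemma}

To carry the first of these estimates back to time zero, we show that the maximization in \eqref{eq:F} does not amplify errors in derivatives. The function being maximized need not be concave.

\begin{lemma}\label{lem:sliding}
Let $g$ be Lipschitz on $[0,Z]$, let $G>0$, and put $\bar g(z):=\max\{g(u):(z-G)^+\le u\le z\}$. Fix $z\in(0,Z)\setminus\{G\}$ at which $\bar g$ is differentiable. Let $f$ be nonincreasing on $[(z-G)^+,z]$. Suppose that $g'$ exists and $|g'-f|\le d$ almost everywhere on this interval, at $z$, and also at $z-G$ if $z>G$. Then
\[
\big|\bar g'(z)-\min\{f(z-G),\max\{0,f(z)\}\}\big|\le d,
\]
where $f(z-G):=+\infty$ if $z<G$.
\end{lemma}

\begin{lemma}\label{lem:cash}
For every $x_1$ with $|x_1-B|\le2\eta B$ and almost every $x_0\in[0,\eta B]$,
\[
\partial_{x_0}U_1(0,x)=1+\eps\big[q_0(x_0,y(x))+O(h^{1/32})\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
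Take the thresholds $y_i$ from Lemma \ref{lem:limit}. Fix $|y|\le A$ and define
\[
\Psi(z):=U_1\big(0,\,z,\,B+B\sigma\sqrt h\,y-z\big),\qquad0\le z\le\eta B.
\]
These positions lie in $Q_0$, and $\bar G<\eta B$. Split a short increment of $\Psi$ into an increment in cash and an increment in stock. Lemmas \ref{lem:marginal} and \ref{lem:cash} give
\[
\Psi'(z)=\eps\big[\psi(z,y)+O(h^{1/32})\big]\quad\text{for almost every }z.
\]
We choose $C_*$ and $p$ so that \eqref{eq:hsmall} implies the standing bound $h\le1/C$ and makes the last error term at most $\alpha^2/2$. Since $\alpha<\kappa<\beta$,
\begin{equation}\label{eq:slope}
|\eps^{-1}\Psi'(z)-\psi(z,y)|\le\beta\alpha/2\quad\text{for almost every }z\in[0,\eta B].
\end{equation}

(1) By \eqref{eq:slope} and Lemma \ref{lem:limit}, for $i=1,\ldots,M$ and small $\delta>0$,
\[
\frac{2\Psi(a_i)-\Psi(a_i+\delta)-\Psi(a_i-\delta)}{\delta}\ge\eps(A\kappa-\beta\alpha)>0.
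\]
The corresponding position is therefore a kink. It lies in the continuation region by Lemma \ref{lem:window}(1).

(2) The uncontrolled position started at $x^y$ is constant. Let $t^*$ be its first entry time into $\cI_1$, or $T_1$ if there is none. Proposition \ref{prop:known}(2) gives $U_1(0,x^y)=U_1(t^*,x^y)$. We bound the left side by investing everything at once and applying Lemma \ref{lem:regret}(3). We bound the right side by Lemma \ref{lem:regret}(1). This yields
\[
\ell(0,x^y)-c-C\sqrt h\le\ell(0,x^y)-4c\,t^*/h+C\sqrt h.
\]
Hence $t^*\le h/2$, and so $(t^*,x^y)\in\cI_1$. Let $\xi$ be a target there. If $t^*>0$, then parts (2) and (3) of Lemma \ref{lem:window} give
\[
U_1(0,x^y)=U_1(t^*,\xi)<U_1(0,\xi)\le\cM[U_1](0,x^y),
\]
which is impossible. Thus $t^*=0$.

(3) By Lemma \ref{lem:window}(2), every reserve maximizes $\Psi$ on $[0,\eta B]$. By \eqref{eq:slope}, $\Psi$ is strictly decreasing on $[\bar G,\eta B]$. If $y\ge y_i+\alpha$, then $\psi(\cdot,y)\ge\psi_i(y)\ge\beta\alpha$ on $[0,a_i)$, so $\Psi$ is strictly increasing on $[0,a_i]$. If $y\le y_i-\alpha$, then $\psi(\cdot,y)\le\psi_i(y)\le-\beta\alpha$ on $[a_{i-1},\infty)$, so $\Psi$ is strictly decreasing on $[a_{i-1},\eta B]$.
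\end{proof}

\section{Computational hardness}\label{sec:hard}

\begin{proof}[Proof of Corollary \ref{cor:hard}]
We reduce from the NP-complete problem \textsc{Subset Sum} \citep{garey1979}. Its input consists of positive integers $G_1,\ldots,G_n$ and an integer $b$ with $0<b<\bar G$. The question is whether $b$ is a subset sum.

Choose $\Delta=2^{-l}\le\kappa/4$ and set $\alpha:=\Delta/3$. Choose $h=4^{-l'}$ satisfying \eqref{eq:hsmall}. Since $\log(1/\kappa)$ is at most a constant times $n^3$, the integers $l$ and $l'$ can be taken polynomial in the input length. The goals \eqref{eq:instance} are then rational and of polynomial length. So are the positions $x^y$, for $y$ in the grid of multiples of $\Delta$ in $[-A,A]$. By Theorem \ref{thm:lower}(2), these are valid inputs for the task. Let $\hat z(y)$ be the answer returned at $x^y$.

The reserve is $0$ at $y=-A$ and $\bar G$ at $y=A$. With polynomially many queries, bisection therefore finds a grid point $u$ such that
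\[
\hat z(u)<b-\tfrac12\le\hat z(u+\Delta).
\]
Some reserve at $u$ is smaller than $\bar G$, so $u<y_M+\alpha$ and $u+3\Delta<A$. We accept if and only if both $\hat z(u+2\Delta)$ and $\hat z(u+3\Delta)$ are within $1/4$ of $b$.

Suppose that $b=a_i$. Some reserve at $u$ is below $a_i$, and some reserve at $u+\Delta$ is above $a_{i-1}$. Theorem \ref{thm:lower}(3) gives $u<y_i+\alpha$ and $u+\Delta>y_i-\alpha$. Hence $u+2\Delta$ and $u+3\Delta$ lie in $[y_i+\alpha,y_{i+1}-\alpha]$, and we accept.

Conversely, suppose that we accept. Since $2\alpha<\Delta<\kappa-2\alpha$, one of the two tested points is at distance at least $\alpha$ from each of $y_1,\ldots,y_M$. Its reserve is a subset sum within $1/2$ of the integer $b$, and therefore equals $b$.
\end{proof}

\section{The two-goal benchmark}\label{sec:bench}

The computations of \citet[Section 8.2]{bhz2025} use
\begin{gather*}
r=0,\qquad\mu=0.3,\qquad\sigma=0.4,\qquad c=0.02,\\
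(T_1,G_1,w_1)=(1,3,1),\qquad(T_2,G_2,w_2)=(2,6,0.2).
\end{gather*}
They show a bar near $x_0=3$. By Theorem \ref{thm:upper}, the only possible kink levels before $T_1$ are $3$, $6$ and $9$. We verify that the level $3$ occurs. We do not determine the extent of the computed bar.

\begin{proposition}\label{prop:bench}
In the benchmark, there is $t_0<1$ such that, for all $t\in(t_0,1)$ and $u\in[1/2,1]$, the position $(3,u)$ is a kink of $U_1(t,\cdot)$ and $(t,3,u)\in\cC_1$.
\end{proposition}

\begin{proof}
Put $b:=0.2e^{0.3}<0.27$. By Theorem \ref{thm:upper}(1), $U_2(1,\cdot)$ is $b$-Lipschitz, and it vanishes at the origin. It follows that
\[
F_1(x)=(x_0\wedge3)+U_2\big(1,(x_0-3)^+,x_1\big)\le3+b(|x|-3).
\]
Iterating Proposition \ref{prop:known}(3) gives the same upper bound for $U_1(1,x)$. Thus $\cM[U_1](1,3,u)\le3+b(u-c)$.

Let $Y:=S(2)/S(1)$ and $u\in[1/2,1]$. Paying goal 1 and holding the stock gives
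\[
F_1(3,u)\ge3+0.2\big(ue^{0.3}-c-\E[(Y-6)^+]\big).
\]
We have $(Y-6)^+\le10^{-5}Y^6$ and $\E[Y^6]=e^{4.2}<70$. Hence $\E[(Y-6)^+]<0.0007<(e^{0.3}-1)c$, and $F_1(3,u)>\cM[U_1](1,3,u)$. Since $\cC_1$ is relatively open, it contains a box
\[
[1-2d,1]\times[3-2d,3+2d]\times[\tfrac12-2d,1+2d]
\]
for some $d\in(0,1/4)$.

Start the uncontrolled stock holding from $u\in[\frac12-d,1+d]$ at a time $t$ close to $1$. Stop it when it reaches $\frac12-2d$ or $1+2d$, or at time $1$. This stopping time does not depend on cash, and it is smaller than $1$ with probability at most $0.1$. By Proposition \ref{prop:known}(2) and Theorem \ref{thm:upper}(1), for $0<\delta\le d$,
\begin{align*}
U_1(t,3,u)-U_1(t,3-\delta,u)&\ge0.9\,\delta,\\
U_1(t,3+\delta,u)-U_1(t,3,u)&\le(b+0.1e^{0.6})\delta\le0.5\,\delta.
\end{align*}
The martingale property also shows that $U_1(\cdot,3,\cdot)$ is a classical solution of the backward Kolmogorov equation inside the box. In particular, it is differentiable in $u$. Therefore $\liminf_{\delta\downarrow0}\cD_\delta[U_1(t,\cdot)](3,u)\ge0.4$ for $u\in[1/2,1]$.
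\end{proof}

\appendix

\section{Proofs for the location of the kinks}

\begin{proof}[Proof of Lemma \ref{lem:shadow}]
The uncontrolled dynamics preserve $X'\le X$, and between interventions $D$ evolves as the right side of \eqref{eq:deficit}.

At a trade, $(|X'|-c)^+\le|\xi|$, so the order is preserved. The new wealth difference is $|\xi|-(|X'|-c)^+$, which is at most the old difference $|X|-|X'|$. At a payment, the new cash holdings satisfy $(X_0'-\theta_i)^+\le X_0-\theta_i$, and $D$ does not change. This proves \eqref{eq:deficit}. Since $L$ is nondecreasing and $1$-Lipschitz, $0\le\theta_K-\theta_K'\le|X(T)-X'(T)|$.

An investor starting at $x'$ can follow $X'$ until the first trade at which $|X'|<c$. From then on $X'=0$ and the shadow pays nothing. She can match this by doing nothing.
\end{proof}

Part (1) of Theorem \ref{thm:upper} depends only on Lemma \ref{lem:shadow}, so it may be used in the next two proofs.

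\begin{proof}[Proof of Lemma \ref{lem:deadline}]
Let $k=K$. Near a point $(a,u)$ with $u>c$, the function $F_K$ is constant in the direction $v$. Near a point with $u<c$, it equals $w_K(x_0\wedge G_K)$, which is affine there because $a\ne G_K$. This proves \eqref{eq:inmeasure}.

Let $k<K$, and note that $\Sigma_k(T_k)=\Sigma_{k+1}(T_k)\cup(G_k+\Sigma_{k+1}(T_k))$. Suppose first that some $\theta\in\{0,G_k\}$ attains the maximum in \eqref{eq:F} at $(a,u)$. Then $a-\theta\notin\Sigma_{k+1}(T_k)$. In particular $a-\theta>0$, so $\theta$ remains feasible at nearby positions. For small $\delta$,
\[
\cD_\delta[F_k](a,u)\le\cD_\delta[U_{k+1}(T_k,\cdot)](a-\theta,u),
\]
and the right side has nonpositive upper limit by assumption.

Every other $u$ belongs to one of the increasing closed sets
\[
P_m:=\{u\ge0:\text{\eqref{eq:F} at }(a,u)\text{ has a maximizer in }[1/m,G_k-1/m]\},\qquad m\ge1.
\]
It suffices to prove convergence in measure on bounded parts of each $P_m$. If $u'\in P_m$ and $\delta<1/m$, changing the payment by $\pm\delta$ shows that $F_k(a\pm\delta,u')\ge F_k(a,u')\pm w_k\delta$. Hence, whenever both $u-\delta$ and $u+\delta$ lie in $P_m$,
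\[
\cD_\delta[F_k](a,u)\le\frac{2F_k(a,u)-F_k(a,u-\delta)-F_k(a,u+\delta)}{\delta}.
\]
The right side tends to zero for almost every $u$, since $F_k(a,\cdot)$ is Lipschitz. In a bounded part of $P_m$, the set of $u$ with $u-\delta\notin P_m$ or $u+\delta\notin P_m$ has measure tending to zero, by continuity of translations in $L^1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:propagate}]
Let $X$ be the uncontrolled position started at $(t,x)$. Let $\rho$ be the minimum of $T_k$ and the first entry time into $\cI_k$. Put $R(s):=e^{r(s-t)}$. Extend $U_k(s,\cdot)$ to $\R^2$ by taking positive parts of the coordinates. The extension is Lipschitz, with a constant $\Lambda$ independent of $s$. In this proof, $O(\cdot)$ refers to $\delta\downarrow0$ with everything else fixed.

\medskip\noindent
{\bf Step 1}. We show that
\begin{equation}\label{eq:atexit}
\limsup_{\delta\downarrow0}\E\Big[R(\rho)\,\cD_{\delta R(\rho)}[U_k(\rho,\cdot)](X(\rho))\Big]\le0.
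\end{equation}
The integrand is uniformly bounded. If $(\rho,X(\rho))\in\cI_k$, it is nonpositive for all small $\delta$. Indeed, $U_k\ge\cM[U_k]$ with equality at this point, and $\cM[U_k]$ is constant in the direction $v$.

Otherwise $\rho=T_k$, and $U_k(T_k,\cdot)\ge F_k$ with equality at $X(T_k)=(a,X_1(T_k))$. For small $\delta$, the integrand is then at most $R(T_k)\cD_{\delta R(T_k)}[F_k](a,X_1(T_k))$. Since $X_1(T_k)$ has a density, \eqref{eq:inmeasure} shows that the positive part of this quantity tends to zero in probability. Bounded convergence gives \eqref{eq:atexit}.

\medskip\noindent
{\bf Step 2}. Let $Y:=R/X_1$. For an integer $m\ge1/x_1$, define
\[
H(s):=m\int_{s-1/m}^s\big(Y(u\vee t)\wedge m\big)\,du,\qquad s\in[t,T_k].
\]
The process $H$ is adapted and bounded, its derivative $H'$ is bounded, and $H(t)=1/x_1$. By dominated convergence,
\[
d_m:=\E\big[X_1(\rho)\,|H(\rho)-Y(\rho)|\big]\to0\qquad\text{as }m\to\infty.
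\]

Fix $m$. Put $\delta_\pm:=x_1\log(1\mp\delta/x_1)=\mp\delta+O(\delta^2)$, and define
\begin{align*}
X^\pm(s)&:=\big((x_0\pm\delta)R(s),\ X_1(s)e^{\delta_\pm H(s)}\big),\\
Z^\pm&:=\exp\Big(-\frac{\delta_\pm}{\sigma}\int_t^{T_k}H'\,dW-\frac{\delta_\pm^2}{2\sigma^2}\int_t^{T_k}(H')^2\,ds\Big).
\end{align*}
By Girsanov's theorem, under $Z^\pm\,d\p$ the process $X^\pm$ is an uncontrolled position started at $x\pm\delta v$. It is driven by a Brownian motion of the original filtration. The Markov property and Proposition \ref{prop:known}(2) make $U_k(s,X^\pm(s))$ a bounded continuous supermartingale under this measure. Thus
\[
U_k(t,x\pm\delta v)\ge\E\big[Z^\pm U_k(\rho,X^\pm(\rho))\big],\qquad U_k(t,x)=\E\big[U_k(\rho,X(\rho))\big].
\]

The variables $Z^\pm-1$ and $X^\pm(\rho)-X(\rho)$ are $O(\delta)$ in $L^2$, while $Z^++Z^--2$ is $O(\delta^2)$ in $L^1$. Since $U_k$ is bounded and Lipschitz, it follows that
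\[
\delta\,\cD_\delta[U_k(t,\cdot)](x)\le\E\big[2U_k(\rho,X(\rho))-U_k(\rho,X^+(\rho))-U_k(\rho,X^-(\rho))\big]+O(\delta^2).
\]
Furthermore,
\[
\E\big|X^\pm(\rho)-\big(X(\rho)\pm\delta R(\rho)v\big)\big|\le\delta d_m+O(\delta^2).
\]
Together with \eqref{eq:atexit}, this gives $\limsup_{\delta\downarrow0}\cD_\delta[U_k(t,\cdot)](x)\le2\Lambda d_m$. Let $m\to\infty$.
\end{proof}

\section{Proof for the limiting marginal value}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
{\bf Step 1}. The range, monotonicity in $z$ and Lipschitz bound hold for $q_n$ and are preserved by \eqref{eq:recursion}. Likewise, $q_k(\cdot,y)$ is a right-continuous step function whose jumps lie among the subset sums of $G_{k+1},\ldots,G_n$. Monotonicity gives $q_k\le p_k\le\max\{\omega_k,q_k\}$. By backward induction,
\begin{equation}\label{eq:qbounds}
m_k(y)\le q_k(z,y)\le\omega_{k+1}+m_k(y),\qquad z\ge0.
\end{equation}
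Two further inductions in \eqref{eq:recursion} give
\begin{equation}\label{eq:ends}
\begin{aligned}
&p_k=m_k\ \text{ and }\ q_{k-1}=m_{k-1}&&\text{for }z\ge G_k+\cdots+G_n,\\
&p_k\ge\omega_n\ \text{ and }\ q_{k-1}\ge\omega_n&&\text{for }0\le z<G_k+\cdots+G_n.
\end{aligned}
\end{equation}
The second line uses $p_k(z,y)\ge\min\{q_k(z-G_k,y),\omega_k\}$. This proves (1).

Since $A\ge4$ and $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$, we have $m_k(A-1)\le\frac A2e^{-(A-1)^2/A}\le\frac12$. By monotonicity and symmetry,
\begin{equation}\label{eq:mtails}
m_k(y)\le\tfrac12\ \text{ for }y\ge A-1,\qquad m_k(y)\ge A-\tfrac12\ \text{ for }y\le1-A.
\end{equation}

\medskip\noindent
{\bf Step 2}. We claim that, for every positive subset sum $a$ of $G_{k+1},\ldots,G_n$ and every $|y|\le A$,
\begin{equation}\label{eq:jumps}
q_k(a-,y)-q_k(a,y)\ge\beta^{n-k}/2.
\end{equation}
This is vacuous for $k=n$. Suppose that it holds for some $k\ge1$.

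If $y\in[-A,1-A]$, then \eqref{eq:qbounds} and \eqref{eq:mtails} give $q_k\ge\omega_k$. Hence $p_k(\cdot,y)=q_k(\cdot,y)$. If $y\in[A-1,A]$, they give $q_k\le\omega_k-\frac12$ on $z\ge0$. Hence
\[
p_k(z,y)=\begin{cases}\omega_k,&0\le z<G_k,\\ q_k(z-G_k,y),&z\ge G_k.\end{cases}
\]

Now let $a$ be a positive subset sum of $G_k,\ldots,G_n$. If its subset omits goal $k$, use the first interval of $y$. If it contains goal $k$, use the second. In either case $p_k(\cdot,y)$ jumps down at $a$ by at least $\beta^{n-k}/2$, for all $y$ in a unit subinterval of $[-A,A]$. For every other $y$, the downward jump is nonnegative. From any $|y|\le A$, the variable $y+\cN$ falls in that subinterval with probability at least $\beta$. This proves \eqref{eq:jumps} for $k-1$. At $k=0$, we obtain $\psi_i-\psi_{i+1}\ge\beta^n/2=A\kappa$.

\medskip\noindent
{\bf Step 3}. Put $\tilde q_k:=q_k-m_k$ and $\tilde p_k:=p_k-m_k$. Then $\tilde q_n=0$ and
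\[
\tilde p_k(z,y)=\min\big\{\tilde q_k(z-G_k,y),\max\{\omega_k-m_k(y),\tilde q_k(z,y)\}\big\},\qquad\tilde q_{k-1}(z,y)=\E[\tilde p_k(z,y+\cN)].
\]
Since $m_k$ is decreasing, all these functions are nondecreasing in $y$.

Fix $z\in[a_{i-1},a_i)$. The function $\tilde p_1(z,\cdot)$ takes values in $[0,A]$. By \eqref{eq:ends} and \eqref{eq:mtails}, it is at most $\frac12$ at $-A$, and at least $\omega_n-\frac12=n+\frac32$ at $A$. Therefore
\[
\psi_i'(y)=\int_\R\varphi(u-y)\,\tilde p_1(z,du)\in[\beta,A]\qquad\text{for }|y|\le A,
\]
which completes (2).

The same bounds for $\tilde q_0$ give $\psi_i(-A)\le-1$ and $\psi_i(A)\ge\frac12$. So $\psi_i$ has a unique zero $y_i$ in $[-A,A]$, at distance at least $1/(2A)\ge\kappa$ from both ends. For $1\le i<M$, we have $\psi_{i+1}(y_i)\le-A\kappa$, and hence $y_{i+1}-y_i\ge\kappa$.
\end{proof}

\section{Proofs for the construction of the staircase}\label{app:construction}

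\begin{proof}[Proof of Lemma \ref{lem:regret}]
(1) We have $0\le X_1(s)\le|x|+\int_t^sX_1\,dS/S$ and $T=(n+2)h$. Localization and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{eq:moment}
\E[\Gamma^8]^{1/8}\le CB\sqrt h.
\end{equation}
Markov's inequality, applied to $\Gamma$ and to the oscillation of $\log S$, yields $\p(\Omega_0^c)\le Ch^4$.

Clearly $\cR\ge cN$. If $N=0$, then $X_1\le x_1+\Gamma$ and $\theta_{n+1}\le x_0$. Since $T_{n+1}-t\ge h$, the last two terms of \eqref{eq:regret} then add up to at least $\eps x_0+\eps(B-x_0)^+\ge4c$. Thus $\cR\ge c$ always, and $\cR\ge2c$ unless $N=1$.

The payoff is at most $\sum_i\theta_i+\eps A\theta_{n+1}+\eps A\bar G$. The budget identity reads
\[
\sum_i\theta_i=|x|+\int_t^TX_1\frac{dS}{S}-cN-(X_1(T)\wedge c).
\]
By \eqref{eq:moment}, the integral has expectation $\mu\E\int_t^TX_1\,ds$. After $T_{n+1}$, we have $X_1\le|x|+\Gamma-\theta_{n+1}$. Using $\eps B=4c$, we find that the expected payoff is at most
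\[
\ell(t,x)-\E[\cR-c]+\mu(T-t)\big(|x|-B+\E[\Gamma]\big)+\eps A\bar G.
\]
The last two terms are at most $C\vartheta$.

(2) On the given event $\cR<2c$, so $N=1$. Each of the other three terms of \eqref{eq:regret} is therefore at most $c\gamma$. The second term gives $X_1(T)\le c/2$. By the definition of $\Omega_0$, it follows that $X_1\le c$ after the trade.

In the third term, the integrand is at least $|x|-c\ge B/4$ after $\tau$. Hence $\tau\ge T_{n+1}-\gamma h$. Before $\tau$, the integrand is at least $x_0$, and this holds for a time of at least $h/2$. Hence $\eps x_0/2\le c\gamma$, that is, $x_0\le\gamma B/2$.

The fourth term gives $\theta_{n+1}\ge B(1-\gamma/12)\ge B/2>x_0$. So the trade precedes this payment, and $\tau\le T_{n+1}$.

(3) Do nothing before $T_{n+1}$, and put $\Xi:=x_0+x_1S(T_{n+1})/S(t)-c$. If $\Xi\ge0$, sell all the stock at $T_{n+1}$ and pay $\Xi\wedge B$ to goal $n+1$. Otherwise continue to do nothing. In both cases, the payoff is at least
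\[
\Xi-(\Xi-3B)^++\eps A\big(B-|\Xi-B|\big).
\]
Here $\E[\Xi]\ge|x|+\mu(T_{n+1}-t)x_1-c$. Also $|\Xi-B|\le\vartheta B+c+\Gamma$ and $(\Xi-3B)^+\le\Gamma^8/B^7$. The claim follows from \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
(1) Apply parts (1) and (3) of Lemma \ref{lem:regret} with $\vartheta=(n+4)\eta$. This gives $|U_k-\ell|\le C\eta$ on $Q_n$. The upper bound also applies to every position of wealth $|x|-c$. Hence
\[
\cM[U_k](t,x)\le\ell(t,x)-c+C\eta<U_k(t,x).
\]

(2) Let $|\xi|=|x^y|-c$, and use Lemma \ref{lem:regret} with $\vartheta=(1+A\sigma)\sqrt h$. The all-stock position of this wealth has value at least $\ell(t,\xi)-C\sqrt h$. If $\xi_0>\eta B$, then part (2) of that lemma, with $\gamma=\eta$, shows that every strategy from $\xi$ has $\cR>c+c\eta$ on $\Omega_0$. In that case
\[
U_1(t,\xi)\le\ell(t,\xi)-c\eta/2+C\sqrt h,
\]
so $\xi$ is not a target. Every target therefore satisfies $\xi_0\le\eta B$, and then also $|\xi_1-B|\le2\eta B$.

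(3) Define
\[
g(t,u):=U_1(t,\xi_0,u)-\xi_0-ue^{\mu(T_{n+1}-t)}-4cA+c.
\]
By (1), $|g|\le C\eta$ for $t\in[0,h]$ and $|u-B|\le3\eta B$. By (1) and Proposition \ref{prop:known}(2), $g$ is a martingale along the uncontrolled stock holding until it leaves this range. Consequently,
\[
\hat g(s,b):=g\big(sh,\ \xi_1\exp\{\sigma\sqrt h\,b+(\mu-\sigma^2/2)hs\}\big)
\]
is a classical solution of $\hat g_s+\frac12\hat g_{bb}=0$ on $[0,1)\times(-2,2)$, bounded by $C\eta$. Interior derivatives of a solution of the heat equation are bounded by a constant times its supremum \citep[Section 2.3.3]{evans2010}. Thus $|\hat g_s|+|\hat g_b|\le C\eta$ on $[0,\frac12]\times[-1,1]$, which gives $|\partial_tg(t,\xi_1)|\le C\eta/h$ for $t\le h/2$. Since $\mu\xi_1\ge2c/h$, we obtain $\partial_tU_1(t,\xi)\le(C\eta-2c)/h<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:marginal}]
{\bf Step 1}. Consider an optimal strategy for $U_{k+1}(T_k,x)$, where $x\in Q_k$. Lemma \ref{lem:regret} gives $\E[\cR-c]\le C\eta$. Put $\gamma:=h^{1/8}$ and $\Omega_1:=\Omega_0\cap\{\cR\le c+c\gamma\}$. Then $\p(\Omega_1^c)\le Ch^{1/8}$, and Lemma \ref{lem:regret}(2) applies on $\Omega_1$. In particular,
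\begin{equation}\label{eq:tau}
\E[\tau]=h\big(n+1+O(h^{1/8})\big).
\end{equation}

Let $\Xi$ be the cash held just before the payment at $T_{n+1}$. On $\Omega_1$,
\[
\big|\Xi-x_0-x_1S(\tau)/S(T_k)\big|\le2c+\bar G.
\]
Define
\[
\zeta:=y(x)+\frac{W(T_{n+1})-W(T_k)}{\sqrt h},\qquad
\Upsilon:=\sup_{T_{n+1}-\gamma h\le s\le T_{n+1}}\Big|\frac{x_0+x_1S(s)/S(T_k)-B}{B\sigma\sqrt h}-\zeta\Big|.
\]
The variable $\zeta$ is normal with variance at least one, and $A\,\p(\zeta<0)=m_k(y(x))$. We have $x_1/B=1+O(\eta)$. The supremum over $s\in[T_k,T]$ of $|S(s)/S(T_k)-1-\sigma(W(s)-W(T_k))|$ has expectation $O(h)$. Hence
\[
\E[\Upsilon]\le C(\eta+\sqrt h+\sqrt\gamma)\le Ch^{1/16}.
\]
The event
\[
\Omega_2:=\Omega_1\cap\{\Upsilon\le h^{1/32}\}\cap\{|\zeta|\ge2h^{1/32}\}
\]
therefore satisfies $\p(\Omega_2^c)\le Ch^{1/32}$. Since $B\sigma\sqrt h$ is a constant multiple of $h^{-1/2}$, on $\Omega_2$ we have
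\begin{equation}\label{eq:sign}
\zeta<0\ \Longrightarrow\ \Xi\le B-2,\qquad\quad\zeta>0\ \Longrightarrow\ \Xi\ge B+2.
\end{equation}

\medskip\noindent
{\bf Step 2}. We prove the lower bound. Starting from $x+\delta e_j$, follow an optimal strategy for $x$. Keep the surplus in its asset until the first trade, and move it to cash as part of that trade. No additional fee is due. At time $\tau$ the surplus is $\delta\Pi$, where $\Pi:=1$ if $j=0$ and $\Pi:=S(\tau)/S(0)$ if $j=1$. If the surplus is in cash at $T_{n+1}$ and $\theta_{n+1}+\delta\Pi\le B$, pay it to goal $n+1$. Otherwise leave it for the last goal.

The payoff never decreases. On $\Omega_0$, we have $\delta\Pi\le2$ and $\theta_K+2\le|x|+B/2+2\le G_K$. If no trade occurs, then also $X_1(T)\ge x_1/2\ge c$ on $\Omega_0$. So the payoff increases by at least $\delta\Pi$ on $\Omega_0$. On $\Omega_2\cap\{\zeta<0\}$, it increases by $(1+\eps A)\delta\Pi$, because of \eqref{eq:sign}. The difference quotient is thus at least
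\[
\E[\Pi\one_{\Omega_0}]+\eps A\,\E[\Pi\one_{\Omega_2\cap\{\zeta<0\}}].
\]
Now $\E[\Pi\one_{\Omega_0^c}]=O(h^2)$ and $\E|\Pi-1|=O(\sqrt h)$. By optional stopping and \eqref{eq:tau},
\[
\E[\Pi]=1+j\mu\E[\tau]+O(h^{3/2})=1+\eps\big[j(n+1)+O(h^{1/8})\big].
\]
These estimates give the lower bound.

\medskip\noindent
{\bf Step 3}. We prove the upper bound. Apply Step 1 to an optimal strategy from $x+\delta e_j$, and consider its shadow from $x$. Replacing $x$ by $x+\delta e_j$ changes $m_k(y(x))$ by $O(\sqrt h)$. Let $D^*:=\max\{\delta,\sup_sD(s)\}$. As in \eqref{eq:moment}, inequality \eqref{eq:deficit} gives $\E[(D^*-\delta)^2]^{1/2}\le C\delta\sqrt h$. By Lemma \ref{lem:shadow}, the difference of the two values is at most
\begin{equation}\label{eq:loss}
\delta+\mu\,\E\int_{T_k}^T(X_1-X_1')\,ds+\eps A\,\E\sum_{i=k+1}^{n+1}(\theta_i-\theta_i').
\end{equation}
The integrand and the sum are always at most $D^*$. So $\Omega_2^c$ contributes $\eps\delta\,O(h^{1/32})$ to the last two terms.

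On $\Omega_2$, there is a single trade. Before it, $X_1-X_1'\le jD^*$. At the trade, the deficit is at most $2\delta$ and the new wealth is at least $\theta_{n+1}\ge B/2$. The shadow takes a proportional position, and $X_1\le c$ afterwards. Hence $X_1-X_1'\le4c\delta/B=\eps\delta$ after the trade. The second term of \eqref{eq:loss} is therefore at most $\eps\delta[j(n+1)+O(h^{1/32})]$.

On $\Omega_2$, we also have $\theta_i'=\theta_i$ for $k<i\le n$. This is vacuous for $k=n$. For $(k,j)=(0,1)$, it holds because the two cash accounts agree until $\tau>T_n$. On $\Omega_2\cap\{\zeta>0\}$, the shadow has cash at least $\Xi-2\delta\ge B$ before the payment at $T_{n+1}$, so $\theta_{n+1}'=\theta_{n+1}$. The third term of \eqref{eq:loss} is thus at most $\eps\delta[A\,\p(\zeta<0)+O(h^{1/32})]$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sliding}]
Write $\nu:=\min\{f(z-G),\max\{0,f(z)\}\}$. It is the point of $[f(z),f(z-G)]$ nearest to zero. Let $u^*$ attain the maximum that defines $\bar g(z)$.

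\medskip\noindent
{\bf Case 1}. $u^*=z$. Since $\bar g\ge g$ with equality at $z$, we have $\bar g'(z)=g'(z)$, and this is nonnegative. If $f(z)\ge0$, then $\nu=f(z)$ and the claim holds. Otherwise $\bar g'(z)-d\le f(z)\le\nu\le0\le\bar g'(z)$.

\medskip\noindent
{\bf Case 2}. $z>G$ and $u^*=z-G$. In the same way, $\bar g'(z)=g'(z-G)\le0$. If $f(z-G)\le0$, then $\nu=f(z-G)$. Otherwise $\bar g'(z)\le0\le\nu\le f(z-G)\le\bar g'(z)+d$.

\medskip\noindent
{\bf Case 3}. $z-G<u^*<z$. Then $u^*$ stays feasible when $z$ is varied slightly, so $\bar g'(z)=0$. If $f(z)>d$, then $g$ is strictly increasing on the interval, which forces $u^*=z$. If $f(z-G)<-d$, then $g$ is strictly decreasing, which forces $u^*=z-G$. Both are excluded, so $|\nu|\le d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cash}]
We prove by backward induction that, for every $x_1$ with $|x_1-B|\le(k+2)\eta B$ and almost every $z\in[0,\eta B]$,
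\begin{equation}\label{eq:induction}
\big|\partial_zU_{k+1}(T_k,z,x_1)-1-\eps q_k(z,y(z,x_1))\big|\le\eps d_k.
\end{equation}
Here $d_n=Ch^{1/32}$ and $d_{k-1}=d_k+C\eta$, with $C$ independent of $k$. The case $k=0$ is the claim, and the case $k=n$ follows from Lemma \ref{lem:marginal}. Assume \eqref{eq:induction} for some $k\ge1$.

\medskip\noindent
{\bf Step 1}. By Lemma \ref{lem:window}(1) and Proposition \ref{prop:known}(3), $U_k(T_k,\cdot)=F_k$ on $Q_k$. Fix $x_1$, and put $g(u):=[U_{k+1}(T_k,u,x_1)-w_ku]/\eps$. In the notation of Lemma \ref{lem:sliding} with $G=G_k$,
\[
U_k(T_k,z,x_1)=w_kz+\eps\bar g(z),\qquad w_k=1+\eps\omega_k.
\]
For a given $z$, take $f(u):=q_k(u,y(z,x_1))-\omega_k$. If $|u-z|\le G_k$, then $|y(u,x_1)-y(z,x_1)|\le C\sqrt h$. Since $q_k$ is $A$-Lipschitz in $y$, Lemma \ref{lem:sliding} applies for almost every $z$, with $d=d_k+C\sqrt h$. It gives
\begin{equation}\label{eq:before}
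\big|\partial_zU_k(T_k,z,x_1)-1-\eps p_k(z,y(z,x_1))\big|\le\eps(d_k+C\sqrt h).
\end{equation}

\medskip\noindent
{\bf Step 2}. Let $|x_1-B|\le(k+1)\eta B$, and let $X_1$ be the uncontrolled stock holding started from $x_1$ at $T_{k-1}$. Let $\rho$ be the minimum of $T_k$ and the first time that $|X_1-B|=(k+2)\eta B$. This stopping time does not depend on cash, and
\[
\p(\rho<T_k)\le C(\sqrt h/\eta)^8=Ch^2.
\]
Lemma \ref{lem:window}(1) and Proposition \ref{prop:known}(2) give
\[
U_k(T_{k-1},z,x_1)=\E\big[U_k(\rho,z,X_1(\rho))\big]\qquad\text{for all }z\in[0,\eta B].
\]

Subtract this identity at two points $z<z'$. On $\{\rho=T_k\}$, use \eqref{eq:before}. On $\{\rho<T_k\}$, use Theorem \ref{thm:upper}(1), whose Lipschitz constant is at most $2$ here. We obtain
\[
\Big|U_k(T_{k-1},z',x_1)-U_k(T_{k-1},z,x_1)-\int_z^{z'}\!\Big(1+\eps\E\big[p_k(u,y(u,X_1(T_k)))\big]\Big)du\Big|\le\eps(d_k+C\sqrt h)(z'-z).
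\]
With $\cN:=(W(T_k)-W(T_{k-1}))/\sqrt h$, we have
\[
\E\big|y(u,X_1(T_k))-y(u,x_1)-\cN\big|\le C\eta.
\]
Since $p_k$ is $A$-Lipschitz in $y$, the expectation under the integral is $q_{k-1}(u,y(u,x_1))+O(\eta)$. This proves \eqref{eq:induction} for $k-1$.
\end{proof}

\end{document}
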